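# Innovation Search Without Incoherence: A Short Proof of Provable Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovation Pursuit clusters data lying in a union of subspaces by solving one linear program per data point. The main theorem of Li, Rahmani and Li gives deterministic conditions under which the resulting affinity matrix has no false connections, even if the subspaces share a large intersection. We give a short, self-contained proof of that theorem. It compares an optimal direction with one explicit competitor, using the identity $(\mathcal A\cap\mathcal B)^\perp=\mathcal A^\perp+\mathcal B^\perp$ and the triangle inequality. It also shows that the innovative components of the subspaces need only be linearly independent, however small the angles between them. Guarantees for random data follow.

## I. Introduction

In subspace clustering, one observes points from several unknown linear subspaces and wants to group them by subspace. A common strategy is to assign an affinity to every pair of points and then partition the weighted graph. The basic question is when all affinities between different clusters vanish. We consider this question for Innovation Pursuit (iPursuit) when the subspaces intersect.

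### A. Previous Work

Rahmani and Atia introduced iPursuit [2], [3]. The analysis in [2] goes through an oracle program whose feasible directions are orthogonal to the other clusters.

Li, Rahmani and Li [1] obtained explicit conditions for $K$ subspaces with a common intersection. Their proof imports the perturbation inequality of [2] and uses the optimality conditions of the oracle program. It splits the perturbation into four components and bounds three sums separately. One bound rests on a lemma about sums of projections, proved by a singular value decomposition and induction. We know of no other proof of their theorem.

Rahmani [4] later studied a different conclusion, namely that affinities inside a cluster outweigh those leaving it. One of his results assumes the linear independence used below, but its condition still involves angles and it allows false connections.

Our argument draws on two older ideas. Spielman, Wang and Wright [5] used the same linear program for dictionary learning. They removed an invertible dictionary by a change of variables, and compared a minimizer with a truncated copy of itself. Elhamifar and Vidal [6, Theorem 1] showed that Sparse Subspace Clustering needs no angle condition for independent subspaces. We adapt these ideas to subspaces that are independent only modulo their intersection.

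### B. Contributions

We prove [1, Theorem 1] with its original constants and non-strict inequalities, for every minimizer. The proof uses no oracle program, subgradient, projection lemma or outside result.

The saving comes from the choice of competitor. Projecting orthogonally away from the other clusters disturbs the inner products with the point's own cluster, and angle estimates are needed to control the disturbance. Linear independence lets us cancel the inner products with the other clusters while paying only for the component in the common intersection.

This yields a weaker sufficient condition with a sharp constant. We also recover the semi-random guarantee of [1] and give a fully random one. The preprocessing method of [1, Section III] is not considered here.

### C. Notation and Definitions

The matrix $\mathbf D\in\mathbb R^{M\times N}$ has unit columns, divided into $K\ge2$ clusters $\mathbf D_1,\dots,\mathbf D_K$. Deleting $\mathbf D_k$ leaves $\mathbf D_{-k}$. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal A^\perp$ for the orthogonal complement in $\mathbb R^M$.

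As in [1], the span $\mathcal S_k$ of $\mathbf D_k$ has an orthonormal basis $\mathbf U_k=[\mathbf U,\hat{\mathbf U}_k]$. The common part $\mathcal U=\operatorname{span}(\mathbf U)$ has dimension $s$, and $\hat{\mathcal S}_k=\operatorname{span}(\hat{\mathbf U}_k)$ is the *innovative component*. Put $\mathcal S_{-k}=\sum_{j\ne k}\mathcal S_j$ and $\hat{\mathcal S}_{-k}=\sum_{j\ne k}\hat{\mathcal S}_j$. Finally, $\operatorname{aff}_\infty(\mathcal A,\mathcal B)$ is the largest inner product between unit vectors of $\mathcal A$ and $\mathcal B$.

## II. Analysis of the iPursuit Method

This section states the results. Their proofs follow the references.

### A. The iPursuit Algorithm

An *optimal direction* for a column $\mathbf q$ of $\mathbf D$ is any solution of

$$
\min_{\mathbf c}\ \|\mathbf c^T\mathbf D\|_1\quad\text{subject to}\quad \mathbf c^T\mathbf q=1. \tag{1}
$$

The algorithm takes $|\mathbf c^T\mathbf D|$ as the row of affinities of $\mathbf q$. It sparsifies and symmetrizes the resulting matrix, then applies spectral clustering.

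### B. Data Model and Innovation Assumption

**Definition 1.** A direction $\mathbf c$ for a column of $\mathbf D_k$ is *proper* if $\mathbf c^T\mathbf D_{-k}=\mathbf 0$.

If all optimal directions are proper, the affinity matrix is *error-less*: it has no nonzero entry between different clusters. Sparsifying and symmetrizing preserve this property.

**Definition 2.** The *Innovation Assumption* is that $\mathcal S_k\not\subseteq\mathcal S_{-k}$ for every $k$.

**Definition 3.** Let $h_{1,k}$ and $h_{2,k}$ be the minimum and maximum of $\|\mathbf x^T\mathbf D_k\|_1$ over unit vectors $\mathbf x\in\mathcal S_k$. Set $h_1=\min_k h_{1,k}$, $h_2=\max_k h_{2,k}$, and

$$
t_1=\max_k\operatorname{aff}_\infty(\hat{\mathcal S}_k,\hat{\mathcal S}_{-k}),\qquad
t_2=\max_{j\ne k}\operatorname{aff}_\infty(\hat{\mathcal S}_j,\hat{\mathcal S}_k),
$$

$$
t_3=\max_k\ \max_{\mathbf q\text{ a column of }\mathbf D_k}\operatorname{aff}_\infty(\operatorname{span}(\mathbf q),\mathcal S_{-k}).
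$$

The number $h_{1,k}$ is the permeance statistic of [7]. Since $\mathbf x^T\mathbf D_k$ depends only on the projection of $\mathbf x$ onto $\mathcal S_k\supseteq\mathcal U$, every $\mathbf x\in\mathbb R^M$ satisfies

$$
h_{1,k}\|\mathbf U^T\mathbf x\|\ \le\ \|\mathbf x^T\mathbf D_k\|_1\ \le\ h_{2,k}\|\mathbf x\|. \tag{2}
$$

The inequality $t_1<1$ says exactly that $\hat{\mathcal S}_k\cap\hat{\mathcal S}_{-k}=\{\mathbf 0\}$ for all $k$, that is, the innovative components are linearly independent.

### C. Theoretical Guarantees With the Deterministic Model

The main theorem of [1] is the following.

**Theorem 1 (Li, Rahmani and Li).** *Let $t_3<1$ and $\tau=t_3/\sqrt{1-t_3^2}$. Suppose that the Innovation Assumption holds and that*

$$
h_1\sqrt{1-(K-2)t_2}\ \ge\ h_2(\tau+t_1),\qquad h_1\sqrt{K-1}\ \ge\ h_2(\tau+1). \tag{3}
$$

*Then every optimal direction of every data point is proper, so the affinity matrix is error-less.*

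We obtain it from a stronger statement about a single point.

**Theorem 2.** *Suppose $t_1<1$. Let $\mathbf q$ be a column of $\mathbf D_k$, and let $\beta$ be its distance from $\mathcal U$. If $s=0$, or if*

$$
\beta\sum_{j\ne k}h_{1,j}\ >\ h_{2,k}, \tag{4}
$$

*then every optimal direction for $\mathbf q$ is proper.*

In particular, the conclusion of Theorem 1 holds whenever $t_1<1$ and $(K-1)h_1\sqrt{1-t_3^2}>h_2$. The conditions (3) force $t_3\le1/\sqrt2$, whereas this condition lets $t_3$ approach $1$ as $K$ grows.

The constant in (4) is sharp. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_K$ and positive $\alpha,\beta$ with $\alpha^2+\beta^2=1$. Let $\mathbf D_1$ consist of $\mathbf q=\alpha\mathbf e_0+\beta\mathbf e_1$ and $r$ copies of $\beta\mathbf e_0-\alpha\mathbf e_1$. For $j\ge2$ and $0<\theta<\pi/2$, let $\mathbf D_j$ consist of $p$ copies each of $\cos\theta\,\mathbf e_0+\sin\theta\,\mathbf e_j$ and $-\sin\theta\,\mathbf e_0+\cos\theta\,\mathbf e_j$. Then (4) reads $\beta(K-1)p>\sqrt{r^2+1}$.

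Every proper feasible direction costs $1+r\alpha/\beta$, while the feasible direction $\mathbf q+\alpha\tan\theta\sum_{j\ge2}\mathbf e_j$ costs $1+(K-1)p\alpha/\cos\theta$. So no optimal direction is proper when $\beta(K-1)p<r\cos\theta$. The ratio of the two thresholds tends to $1$ as $r\to\infty$ and $\theta\to0$.

### D. Theoretical Guarantees With the Semi-Random Model

Now fix subspaces of dimension $m$, with $1\le s<m$, and draw $n$ independent uniform points from the unit sphere of each. Thus $N=Kn$. Following [1], put

$$
\Delta=\sqrt{\frac{2n\log n}{m-1}},\qquad
H_1=\sqrt{\frac2\pi}\frac n{\sqrt m}-2\sqrt n-\Delta,\qquad
H_2=\frac n{\sqrt m}+2\sqrt n+\Delta.
$$

For $\zeta>1$, let $A=\sqrt s+\zeta s/\sqrt{m-s}$ and $\epsilon=\tfrac12\big(\sqrt{A^2+2s(\zeta-1)}-A\big)$.

**Theorem 3.** *Suppose $t_1<1$ and, for some $\zeta>1$,*

$$
H_1\sqrt{K-1}\ \ge\ H_2\sqrt{1+\frac{\zeta s}{m-s}}. \tag{5}
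$$

*Then all optimal directions are proper with probability at least $1-2/n-2Ne^{-\epsilon^2}$.*

This contains [1, Theorem 2]. That result assumes (3) with $H_1,H_2$ in place of $h_1,h_2$, treats $t_3$ as a fixed threshold, and takes

$$
\zeta=\frac{(m-s)\,[t_3^2-(K-1)t_2^2]}{s(1-t_3^2)}>1.
$$

These hypotheses give $t_1\le H_1/H_2<1$ and $\zeta s/(m-s)\le\tau^2$, hence (5).

### E. Theoretical Guarantees With the Fully Random Model

Suppose in addition that the $\hat{\mathcal S}_k$ are independent uniform $(m-s)$-dimensional subspaces of $\mathcal U^\perp$. If $M\ge s+K(m-s)$, they are almost surely linearly independent. Conditioning on them, we see that (5) implies the conclusion of Theorem 3 with the same probability. This dimension count replaces the asymptotics for principal angles used in [1, Theorem 3].

## III. Conclusion

The deterministic guarantee for iPursuit follows from one comparison of objective values. Once the innovative components are linearly independent, it is enough that each point is sufficiently far from the common intersection, relative to the permeance of the clusters.

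## Proofs of Theorems

The first two proofs together form the complete proof of the main theorem.

**Proof of Theorem 2.** Let $\mathbf c$ be optimal for $\mathbf q$. Put $\mathbf u=\mathbf U\mathbf U^T\mathbf c$ and $\hat{\mathbf q}=\mathbf q-\mathbf U\mathbf U^T\mathbf q$. Under either hypothesis, $\|\hat{\mathbf q}\|=\beta>0$. Define

$$
\mathbf z=\mathbf u-\frac{\mathbf u^T\mathbf q}{\beta^2}\,\hat{\mathbf q}.
$$

Then $\mathbf z^T\mathbf q=0$ and $\mathbf c-\mathbf z\in\mathcal U^\perp$. Since $\mathbf u\perp\hat{\mathbf q}$ and $(\mathbf u^T\mathbf q)^2\le(1-\beta^2)\|\mathbf u\|^2$,

$$
\|\mathbf z\|^2=\|\mathbf u\|^2+\frac{(\mathbf u^T\mathbf q)^2}{\beta^2}\le\frac{\|\mathbf u\|^2}{\beta^2}.
$$

Because $t_1<1$, we have $\mathcal S_k\cap\mathcal S_{-k}=\mathcal U\oplus(\hat{\mathcal S}_k\cap\hat{\mathcal S}_{-k})=\mathcal U$. Hence $\mathcal U^\perp=\mathcal S_{-k}^\perp+\mathcal S_k^\perp$, and we can write

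$$
\mathbf c-\mathbf z=\mathbf c'+\mathbf w,\qquad \mathbf c'\perp\mathcal S_{-k},\quad \mathbf w\perp\mathcal S_k.
$$

The vector $\mathbf c'$ satisfies $\mathbf c'^T\mathbf q=1$, and its cost in (1) is $\|(\mathbf c-\mathbf z)^T\mathbf D_k\|_1$. By optimality of $\mathbf c$,

$$
\|\mathbf c^T\mathbf D_k\|_1+\|\mathbf c^T\mathbf D_{-k}\|_1
\ \le\ \|(\mathbf c-\mathbf z)^T\mathbf D_k\|_1
\ \le\ \|\mathbf c^T\mathbf D_k\|_1+\|\mathbf z^T\mathbf D_k\|_1.
$$

Cancel the common term and apply (2) to both sides:

$$
\|\mathbf u\|\sum_{j\ne k}h_{1,j}\ \le\ \|\mathbf c^T\mathbf D_{-k}\|_1\ \le\ \frac{h_{2,k}}{\beta}\,\|\mathbf u\|.
$$

Under (4) this forces $\mathbf u=\mathbf 0$, which is automatic if $s=0$. The right-hand inequality then gives $\mathbf c^T\mathbf D_{-k}=\mathbf 0$. ∎

**Proof of Theorem 1.** If $t_3=0$, the subspaces $\mathcal S_k$ are mutually orthogonal. Then $s=0$ and $t_1=0$, so Theorem 2 applies.

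Otherwise $\tau>0$. Since $h_1\le h_2$, the first inequality in (3) gives $t_1\le1-\tau<1$. Since $\mathcal U\subseteq\mathcal S_{-k}$, every column of $\mathbf D_k$ has $\beta^2\ge1-t_3^2=1/(1+\tau^2)$. The second inequality in (3) now gives

$$
\frac{h_2}{\beta}\le h_2\sqrt{1+\tau^2}<h_2(1+\tau)\le h_1\sqrt{K-1}\le(K-1)h_1.
$$

Thus (4) holds for every column, and Theorem 2 applies again. ∎

*Remark.* The proof in [1] ends by inferring

$$
h_1\sqrt{K-1-(K-2)(1+t_2)x}\ \ge\ h_2\Big(\tau+\sqrt{1-(1-t_1^2)x}\Big)
$$

for all $x\in[0,1]$ from the cases $x=0$ and $x=1$. As an implication between numbers, this can fail. For $K=5$, $h_1=h_2$, $\tau=1$ and $t_1=t_2=0$, equality holds at both endpoints, but at $x=3/4$ the inequality reads $\sqrt7\ge3$. The proof above does not need this step.

**Proof of Theorem 3.** We estimate the quantities in (4), treating the permeance by the method of [7] and $\beta$ by the method of [1]. This proof alone uses outside results, namely three standard inequalities.

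(a) *Symmetrization and contraction* [8, Ch. 11]. For i.i.d. unit vectors $\mathbf b_1,\dots,\mathbf b_n$, independent uniform signs $\sigma_i$, and either choice of $\pm$,

$$
\mathbb E\sup_{\|\mathbf v\|=1}\pm\sum_i\big(|\mathbf v^T\mathbf b_i|-\mathbb E|\mathbf v^T\mathbf b_i|\big)\le2\,\mathbb E\Big\|\sum_i\sigma_i\mathbf b_i\Big\|\le2\sqrt n.
$$

(b) *Concentration on a product of spheres* [9, Ch. 5]. If $F$ is a function of independent uniform points of $\mathbb S^{m-1}$ and is $L$-Lipschitz in the Euclidean product metric, then $\mathbb P(F-\mathbb EF\ge t)\le e^{-(m-1)t^2/(2L^2)}$ for $t\ge0$.

(c) *Chi-square tails* [10, Lemma 1]. If $X\sim\chi^2_d$ and $\epsilon>0$, each of the events $X\ge d+2\sqrt d\,\epsilon+2\epsilon^2$ and $X\le d-2\sqrt d\,\epsilon$ has probability at most $e^{-\epsilon^2}$.

Condition (5) forces $H_1>0$, so $n>2\pi m>3$. It also forces $K\ge3$, because $H_1<H_2$. Therefore $Kn^{-(K-1)}\le1/n$.

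For $\mathbf b$ uniform on $\mathbb S^{m-1}$ and a unit vector $\mathbf v$, we have $\sqrt{2/(\pi m)}\le\mathbb E|\mathbf v^T\mathbf b|\le1/\sqrt m$. So (a) gives $\mathbb Eh_{1,j}\ge H_1+\Delta$ and $\mathbb Eh_{2,j}\le H_2-\Delta$. Both statistics are $\sqrt n$-Lipschitz in the points of cluster $j$, and hence $\sum_{j\ne k}h_{1,j}$ is $\sqrt{n(K-1)}$-Lipschitz. Apply (b) with deviations $(K-1)\Delta$ and $\sqrt{K-1}\,\Delta$, respectively. Each of the inequalities

$$
\sum_{j\ne k}h_{1,j}\ge(K-1)H_1,\qquad h_{2,k}\le\sqrt{K-1}\,H_2 \tag{6}
$$

then fails with probability at most $n^{-(K-1)}$. Thus (6) holds for all $k$ with probability at least $1-2/n$.

For each data point, $\beta^{-2}$ is distributed as $1+X/Y$ with independent $X\sim\chi^2_s$ and $Y\sim\chi^2_{m-s}$. The definition of $\epsilon$ gives

$$
s+2\sqrt s\,\epsilon+2\epsilon^2=\frac{\zeta s}{m-s}\big(m-s-2\sqrt{m-s}\,\epsilon\big).
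$$

By (c) and a union bound, all $N$ points satisfy $\beta^{-2}<1+\zeta s/(m-s)$ with probability at least $1-2Ne^{-\epsilon^2}$. When this and (6) both hold, (5) yields

$$
\beta\sum_{j\ne k}h_{1,j}\ge\beta(K-1)H_1>\sqrt{K-1}\,H_2\ge h_{2,k}
$$

for every point, and Theorem 2 applies. ∎
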